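\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\el}{\mathfrak{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Exact Rate of Uniform Convergence for Every Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a class of VC-dimension $d$, hypotheses with error at most $\tau$ have generalization gap $O(\sqrt{\tau d\ln(e/\tau)/n})$. The logarithm is needed for some classes and not for others. We determine the correct bound for every class. Let $d_r$ be the largest $m$ such that, on at most $rm$ points, the class realizes $2^m$ labelings within Hamming distance $m$ of a common labeling; thus $d_1=d$. We prove that the worst-case gap is $\min\{\tau,\sqrt{\tau(d_{1/\tau}+\ln(1/\delta))/n}\}$ up to universal constants. When $d_{1/\tau}/d$ is large we also find the leading constant, for all sample sizes: the expected gap is asymptotically the one given by a Chernoff bound and a union bound over $2^{d_{1/\tau}}$ hypotheses. A guarantee for all risk levels at once has an additional cost, which we determine in terms of the eluder dimension. As an application, we show that for halfspaces on $\{0,1\}^q$ the logarithm stops growing at $\ln q$. In particular, every consistent halfspace has error $O(q\ln(q)/n)$, under every distribution on the cube.
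\end{abstract}

\section{Introduction}
The training error of a classifier is the most common evidence of its quality, and uniform convergence tells us how far this evidence can be trusted. Let $\cH\subseteq\{-1,1\}^{\cX}$ be a hypothesis class, let $\cD$ be a distribution over $\cX\times\{-1,1\}$, and let $S\sim\cD^n$. We write $\er_\cD(h)=\Pr_{(x,y)\sim\cD}(h(x)\ne y)$, and $\er_S(h)$ for the fraction of $S$ that $h$ misclassifies. We call $\cD$ \emph{realizable} if some $h\in\cH$ has error $0$. The hypotheses of interest are the accurate ones, so for $0<\tau\le1$ we put
\[
\cH_\tau=\{h\in\cH:\er_\cD(h)\le\tau\},\qquad
\gap_\tau(S)=\sup_{h\in\cH_\tau}\bigl(\er_\cD(h)-\er_S(h)\bigr),
\]
with $\gap_\tau=0$ if $\cH_\tau$ is empty. Throughout, $\cH$ has at least three members and finite VC-dimension $d$, and we make the usual measurability assumptions. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The standard first-order bound is the following.

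\begin{theorem}[derived from \cite{LLS}]\label{thm:lls}
Let $L=d\ln(e/\tau)+\ln(1/\delta)$. With probability at least $1-\delta$, all $h\in\cH_\tau$ satisfy $|\er_\cD(h)-\er_S(h)|\le C(\sqrt{\tau L/n}+L/n)$.
\end{theorem}

The factor $\ln(e/\tau)$ cannot be removed for the class of all $d$-subsets of a suitable finite domain \cite{HLZ}. For any other given class, its necessity is a separate question. Kontorovich and Larsen \cite{KL} recently answered that question for halfspaces in Euclidean space. They showed that inhomogeneous halfspaces in two or more dimensions need the full logarithm. Homogeneous halfspaces in the plane need none of it at a single risk level, but need a $\ln\ln n$ term when all risk levels are covered at once.

Their arguments rest on the geometry of these particular classes. Here we answer the general question: \emph{given an arbitrary class, what is its exact uniform convergence guarantee?}

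\subsection{Our Contributions}
The answer is a one-parameter extension of the VC-dimension.

\begin{definition}
For reals $N,m\ge0$, let $\Pi(N,m)$ be the maximum, over sets $U\subseteq\cX$ with $|U|\le N$ and labelings $f:U\to\{-1,1\}$, of the number of labelings of $U$ that are realized by $\cH$ and differ from $f$ in at most $m$ points. For $r\ge1$, the \emph{shallow dimension} of $\cH$ at ratio $r$ is
\[
d_r=\max\{m\in\mathbb N:\ \Pi(rm,m)\ge2^m\}.
\]
\end{definition}

We have $d_1=d$, the function $r\mapsto d_r$ is nondecreasing, and $d_r\le Cd\ln(er)$ by Sauer's lemma. Our first result says that $d_{1/\tau}$ is the correct replacement for $d\ln(e/\tau)$.

\begin{theorem}\label{thm:level}
Let $n\ge1$, $0<\tau\le1$, $0<\delta<1$ and $L=d_{1/\tau}+\ln(1/\delta)$.
\begin{enumerate}
\item[(a)] For every $\cD$, with probability at least $1-\delta$, all $h\in\cH_\tau$ satisfy
\[
|\er_\cD(h)-\er_S(h)|\le C\Bigl(\sqrt{\frac{\tau L}{n}}+\frac Ln\Bigr).
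\]
In particular, $\gap_\tau(S)\le C\min\{\tau,\sqrt{\tau L/n}\}$.
\item[(b)] If $\delta\le c$, there is a realizable $\cD$ under which $\gap_\tau(S)\ge c\min\{\tau,\sqrt{\tau L/n}\}$ with probability greater than $\delta$.
\item[(c)] If $\delta\le c$, then for every estimator $\widehat{\er}(S,h)$ there is a realizable $\cD$ under which, with probability greater than $\delta$, some $h\in\cH_\tau$ has $|\er_\cD(h)-\widehat{\er}(S,h)|\ge c\min\{\tau,\sqrt{\tau L/n}\}$.
\end{enumerate}
\end{theorem}

The constants do not depend on the class. Part (c) shows that the lower bound cannot be avoided by replacing the training error with a better estimate.

If $d_{1/\tau}=O(d)$, there is no logarithmic penalty. In the opposite case, the shallow dimension also determines the leading constant. Let $\varphi(\gamma)=\gamma+(1-\gamma)\ln(1-\gamma)$. This is a convex increasing bijection of $[0,1]$ with $\gamma^2/2\le\varphi(\gamma)\le\gamma^2$. By the Chernoff bound, a fixed hypothesis with error $\tau$ has a gap of at least $\gamma\tau$ with probability at most $e^{-n\tau\varphi(\gamma)}$. The gap predicted by a union bound over $e^L$ such hypotheses is therefore
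\[
\Delta(n,\tau,L)=\tau\,\varphi^{-1}\bigl(\min\{1,L/(n\tau)\}\bigr).
\]
It equals $\tau$ for $n\tau\le L$, and it is asymptotic to $\sqrt{2\tau L/n}$ as $n\tau/L\to\infty$.

\begin{theorem}\label{thm:sharp}
For every $\eps>0$ there is a $K$, depending only on $\eps$, such that for every class, every $\tau$ with $d_{1/\tau}\ge Kd$ and every $n\ge1$,
\[
1-\eps\ \le\ \frac{\sup_{\cD}\E_{S\sim\cD^n}[\gap_\tau(S)]}{\Delta(n,\tau,d_{1/\tau}\ln2)}\ \le\ 1+\eps .
\]
The lower bound is attained by a realizable distribution.
\end{theorem}

In this sense, the effective number of hypotheses at risk level $\tau$ is $2^{d_{1/\tau}}$. The lower bounds rest on a structure theorem (Theorem~\ref{thm:tree}). The hard instance in \cite{KL} consists of several blocks of points, and a hypothesis may flip any one point in each block. We prove that a version of this configuration is the only cause of slow convergence, in any class. One just has to let the points available in a block depend on the choices made in earlier blocks.

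We next consider all risk levels at once. The \emph{eluder dimension} $\el$ is the supremum of the lengths of sequences of labeled examples such that, for each $j$, some $h_j\in\cH$ misclassifies example $j$ and no earlier example.

\begin{theorem}\label{thm:all}
For $0<\delta<1$, let $\psi(\tau)=d_{1/\tau}+\ln\min\{\el,\ln(e/\tau)\}+\ln(1/\delta)$.
\begin{enumerate}
\item[(a)] For every $\cD$, with probability at least $1-\delta$, for all $\tau\in(0,1]$ and all $h\in\cH_\tau$,
\[
|\er_\cD(h)-\er_S(h)|\le C\Bigl(\sqrt{\frac{\tau\psi(\tau)}{n}}+\frac{\psi(\tau)}n\Bigr).
\]
\item[(b)] If $\delta\le c$, $\tau\in(0,1]$ and $n\ge\psi(\tau)/\tau$, there is a realizable $\cD$ under which, with probability greater than $\delta$, some $h\in\cH$ has
\[
\er_\cD(h)-\er_S(h)\ge c\sqrt{\frac{\max\{\tau,\er_\cD(h)\}\,\psi(\tau)}{n}}.
\]
\end{enumerate}
\end{theorem}

By (b), every nonincreasing function that can replace $\psi$ in (a) is at least $c\psi$ everywhere. The possible growth rates of $\psi$ can be listed. The \emph{star number} $\st$ \cite{HY} is the supremum of the sizes of sets $U$ for which there is an $f\in\cH$ such that, for each $x\in U$, some hypothesis differs from $f$ at $x$ and nowhere else in $U$.

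\begin{corollary}\label{cor:three}
Fix $\cH$ and $\delta$. As $\tau\to0$, the function $\psi(\tau)$ is $\Theta(1)$ if $\cH$ is finite, $\Theta(\ln\ln(1/\tau))$ if $\cH$ is infinite and $\st<\infty$, and $\Theta(\ln(1/\tau))$ if $\st=\infty$.
\end{corollary}

So the two behaviors found in \cite{KL} are the only ones that an infinite class can have.

Finally, we return to halfspaces, and compute their shallow dimension when the features are Boolean or have bounded precision.

\begin{theorem}\label{thm:half}
Let $q\ge2$ and $R\ge1$ be integers, and let $r\ge1$.
\begin{enumerate}
\item[(a)] Halfspaces on $\{x\in\Z^q:\|x\|_1\le R\}$ have $d_r\asymp q\ln(2\min\{r,R\})$.
\item[(b)] Halfspaces on $\{0,1\}^q$ have $d_r\asymp q\ln(2\min\{r,q\})$. Moreover, $d_r=(1+o(1))\,q\log_2q$ as $q\to\infty$, uniformly over $r\ge2^q$.
\end{enumerate}
\end{theorem}

On the cube $\el\le2^{q+1}$, so Theorem~\ref{thm:all} applies with $\psi\le Cq\ln q+\ln(1/\delta)$. In particular, with probability $1-\delta$, every halfspace consistent with $S$ has error
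\[
O\Bigl(\frac{q\ln q+\ln(1/\delta)}{n}\Bigr).
\]
In place of $q\ln q$, the VC bound gives $q\ln(n/q)$, while the cardinality and the star number (which is $2^q$) both give $q^2$. By Theorem~\ref{thm:sharp}, the worst-case expected gap is $(1+o(1))\sqrt{2\tau q\ln(q)/n}$ when $q\to\infty$, $\tau\le2^{-q}$ and $n\tau/(q\ln q)\to\infty$. As another example, a ranking of $q$ items acts on pairwise comparisons as a halfspace on the points $e_i-e_j$. By part (a) with $R=2$, rankings satisfy Theorem~\ref{thm:all} with $\psi\le Cq+\ln(1/\delta)$, although there are $q!$ of them.

\subsection{Related Work}

\paragraph{Localized bounds for VC classes.}
Alexander \cite{Alexander} and Gin\'e and Koltchinskii \cite{GK} replace $1/\tau$ inside the logarithm by a capacity function, whose worst-case value is $\min\{\st,1/\tau\}$ \cite{HY}. The closest general work is that of Zhivotovskiy and Hanneke \cite{ZH}. They observe that $d$ and $\st$ do not determine learning rates. They then bound the excess risk of empirical risk minimization under bounded noise by a fixed point of a worst-case local entropy, and give a lower bound under a regularity assumption on the class. The use of a distribution-free localized fixed point comes from their paper. Our results concern the generalization gap under arbitrary noise, need no assumption on the class, and reach the leading constant. Exact constants are classical for intervals under the uniform distribution \cite{Stute,MSW}, and \cite{Alexander} obtains them for certain sufficiently rich classes under a fixed distribution. We are not aware of an earlier result of this kind for arbitrary classes. The eluder dimension is due to \cite{RVR}, and we use a version of its combinatorial form \cite{LKFS}.

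\paragraph{Optimal learners.}
Suitable improper learners avoid the logarithm for every class, in both the realizable \cite{Hanneke,RZ} and the agnostic setting \cite{HLZ,MQZ}. Those theorems bound the error of one output. Ours describe what can be certified about a hypothesis regardless of how it was chosen.

\paragraph{Techniques.}
The function $\Pi$ is a form of shallow-cell complexity \cite{CGKS} with an arbitrary center. The first step in the proof of Lemma~\ref{lem:pack} is the shallow packing lemma \cite{DEG,Mustafa}, which refines \cite{Haussler}. Enlarged ghost samples appear in \cite{Devroye}. The counting identity in the proof of Theorem~\ref{thm:tree} is known from the study of lexicographic standard monomials \cite{FRR}. Theorem~\ref{thm:half} uses Chow's uniqueness argument \cite{Chow} and a triangular construction from coin weighing \cite{Lindstrom,Bshouty}.

\section{Upper Bounds}
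From now on, $\Lambda=d_{1/\tau}\ln2$. We begin with two elementary facts.

\begin{lemma}\label{lem:basic}
(i) If $k\ge1$ is an integer and $\Pi(rk,k)\ge M\ge2^k$, then $d_r\ge\lfloor\log_2M\rfloor$.

(ii) We have $\lfloor\log_2\min\{r,\st\}\rfloor\le d_r\le Cd\ln(e\min\{r,\st\})$.
\end{lemma}
\begin{proof}
Part (i) holds because $\Pi$ is monotone. With $k=1$ it gives the lower bound in (ii).

For the upper bound, let $m\ge d$ and take $2^m$ labelings witnessing $\Pi(rm,m)\ge2^m$. Fix one of them. The sets on which the others differ from it have size at most $2m$. In a minimal subfamily of these sets with the same union, each set has a point that lies in no other, so the subfamily has at most $\st$ members. Hence the labelings differ only on a set of at most $m\min\{r,2\st\}$ points. Sauer's lemma gives $2^m\le(em\min\{r,2\st\}/d)^d$, and the claim follows.
\end{proof}

The next lemma drives both the upper and the lower bounds. It shrinks the sets in a family while keeping many of them distinct. For a family $\cF$ we write $\cF_W=\{A\cap W:A\in\cF\}$.

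\begin{lemma}[Thinning]\label{lem:thin}
Let $\cF$ be a nonempty family of subsets of $U$ with VC-dimension at most $d$. Suppose that its members have size at most $m$, and that $|U|\le rm$ with $r\ge1$. Let $p\in(0,1]$ satisfy $pm\ge3\ln4+3d\ln(1/p)$. Then there is a $W\subseteq U$ with $|W|\le2prm$ such that $\cF_W$ has at least $p^d|\cF|/2$ members of size at most $2pm$.
\end{lemma}
\begin{proof}
Put each point in $W$ independently with probability $p$. We first show that $\E|\cF_W|\ge p^d|\cF|$ for every family of VC-dimension at most $d\ge0$. We use induction on $|U|$, the case $U=\emptyset$ being trivial. Fix $x\in U$, let $\cF'=\cF_{U\setminus\{x\}}$, and let $\cF''$ consist of the sets $A\not\ni x$ with $A\in\cF$ and $A\cup\{x\}\in\cF$. Then $|\cF|=|\cF'|+|\cF''|$, and $\cF''$ is empty or has VC-dimension at most $d-1$. Also $|\cF_W|\ge|\cF'_W|+1\{x\in W\}|\cF''_W|$. Taking expectations gives $\E|\cF_W|\ge p^d|\cF'|+p\cdot p^{d-1}|\cF''|=p^d|\cF|$.

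Call $A\in\cF$ bad if $|A\cap W|>2pm$ or $|W|>2prm$. By the Chernoff bound, each $A$ is bad with probability at most $2e^{-pm/3}\le p^d/2$. So for some $W$, the number $|\cF_W|$ exceeds the number of bad sets by at least $p^d|\cF|/2$. For this $W$ not all sets are bad, so $|W|\le2prm$. Every trace larger than $2pm$ comes from a bad set.
\end{proof}

\begin{lemma}[Shallow Sauer lemma]\label{lem:sauer}
For all $r\ge1$ and real $m\ge d$,
\[
\ln\Pi(rm,m)\le d_r\ln2+Cd\ln(em/d).
\]
Consequently $d_{4r}\le Cd_r$, and $d_r/d_{4r}\to1$ as $d_{4r}/d\to\infty$, uniformly in $\cH$ and $r$.
\end{lemma}
\begin{proof}
Let $m'=d_r+\lceil12d+6d\ln(m/d)\rceil$. Since $m'>d_r$, we have $\Pi(rm',m')<2^{m'}$. This proves the bound if $m\le m'$. Otherwise let $p=m'/(2m)\in[d/m,1]$, so that $pm\ge6d+3d\ln(1/p)$. Apply Lemma~\ref{lem:thin} to the sets on which the labelings counted by $\Pi(rm,m)$ differ from their center. It gives
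\[
\Pi(rm,m)\le2p^{-d}\,\Pi(rm',m')\le2(m/d)^d\,2^{m'},
\]
as required. For $m=d_{4r}$ we have $2^m\le\Pi(r\cdot4m,4m)$, and so $d_{4r}\le d_r+Cd\ln(ed_{4r}/d)$. Both consequences follow, using $d\le d_r$.
\end{proof}

Now fix $\cD$ and $\tau$ with $\cH_\tau\ne\emptyset$. For a finite sequence $V$ of labeled examples, let
\[
\rho_V=\max\Bigl\{\tau,\ \sup_{h\in\cH_\tau}\er_V(h)\Bigr\}.
\]

\begin{lemma}\label{lem:pack}
Let $t\ge1$. If any two members of $\cN\subseteq\cH_\tau$ disagree on more than $|V|\rho_V/t$ entries of $V$, then $\ln|\cN|\le\Lambda+Cd\ln(et)$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_V$, let $\mu$ be the empirical distribution of the points of $V$, and fix $f\in\cN$. Every $h\in\cN$ has $\mu(h\ne f)\le2\rho$. Draw $s=\lceil16dt/\rho\rceil$ points from $\mu$. We use the deterministic one-inclusion graph learner \cite{HLW}. When the points are labeled by any $h\in\cH$, its output has expected $\mu$-distance at most $2d/(s+1)\le\rho/(8t)$ from $h$.

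Call $h\in\cN$ good if this distance is at most $\rho/(2t)$ and $h$ differs from $f$ on at most $m=8s\rho$ of the drawn points. By Markov's inequality, each $h$ is good with probability at least $1/2$. So for some draw, at least half of $\cN$ is good. Two good hypotheses label the drawn points differently, since otherwise both are within $\rho/(2t)$ of the same output. Therefore $|\cN|\le2\Pi(s,m)\le2\Pi(m/\tau,m)$. As $d\le m\le136dt$, Lemma~\ref{lem:sauer} finishes the proof.
\end{proof}

We use Dudley's inequality in the following form \cite[Corollary 2.2.8]{vdVW}. Let $(Y_a)$ be a finite process with $\E e^{\theta(Y_a-Y_b)}\le e^{\theta^2\varrho(a,b)^2/2}$ for all $\theta$, where $\varrho$ is a pseudometric with packing numbers $M(\cdot)$. Then
\begin{equation}\label{eq:dudley}
\E\max_{\varrho(a,b)\le\sigma}|Y_a-Y_b|\le C\sigma\int_0^1\sqrt{\ln M(u\sigma)}\,du .
\end{equation}

\subsection{One Risk Level (proof of Theorem~\ref{thm:level}(a))}
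Let $Z=\sup_{h\in\cH_\tau}|\er_\cD(h)-\er_S(h)|$. Given $S$, consider the zero vector together with the error vectors in $\{0,1\}^n$ of the hypotheses in $\cH_\tau$. Their Euclidean norms are at most $\sigma=\sqrt{n\rho_S}$. Lemma~\ref{lem:pack} with $t=u^{-2}$ gives $\ln M(u\sigma)\le C\Lambda\ln(e/u)$. Symmetrization, followed by \eqref{eq:dudley} for the Rademacher process, yields
\[
\E Z\le C\,\E\sqrt{\rho_S\Lambda/n}\le C\sqrt{(\tau+\E Z)\Lambda/n},
\]
where we used $\rho_S\le\tau+Z$. Solving for $\E Z$, we get
\begin{equation}\label{eq:mean}
\E Z\le C\bigl(\sqrt{\tau\Lambda/n}+\Lambda/n\bigr).
\end{equation}
Each error indicator has variance at most $\tau$. By Talagrand's inequality in the form of \cite{Bousquet}, with probability at least $1-\delta$,
\[
Z\le2\E Z+C\bigl(\sqrt{\tau\ln(1/\delta)/n}+\ln(1/\delta)/n\bigr).
\]
This proves the first claim. The second follows from the first if $L\le n\tau$, and from $\gap_\tau\le\tau$ otherwise. \qed

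\subsection{The Leading Constant (upper bound in Theorem~\ref{thm:sharp})}
Here $o(1)$ denotes a quantity that tends to zero as $\Lambda/d\to\infty$, uniformly in everything else. If $n\tau\le\Lambda$, then $\Delta(n,\tau,\Lambda)=\tau$ and there is nothing to prove. Otherwise $\Delta(n,\tau,\Lambda)=\gamma\tau$, where $\gamma<1$ and $n\tau\varphi(\gamma)=\Lambda$. Note that $\gamma\tau\ge\sqrt{\tau\Lambda/n}$.

\medskip\noindent\textbf{Step 1: a large ghost sample.}
Let $t=\lfloor\Lambda/d\rfloor$. Draw an array $V$ of i.i.d.\ examples with $n$ rows and $t$ columns, and form $S$ by choosing a uniformly random entry from each row. The remaining entries form a sample $S'$ independent of $S$, and $\er_{S'}-\er_S=\frac t{t-1}(\er_V-\er_S)$. By Jensen's inequality,
\[
\E\gap_\tau(S)\le\frac{t}{(t-1)n}\,\E\sup_{h\in\cH_\tau}Y_h,\qquad Y_h=n\bigl(\er_V(h)-\er_S(h)\bigr).
\]
By \eqref{eq:mean} with sample size $tn$, we have $\E\rho_V\le(1+C/\sqrt t)\tau$.

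\medskip\noindent\textbf{Step 2: pass to a net.}
Condition on $V$, and identify hypotheses that agree on it. Let $\cN\subseteq\cH_\tau$ be a maximal set whose members pairwise disagree on more than $n\rho_V/t$ entries of $V$. By Lemma~\ref{lem:pack},
\[
\ln|\cN|\le\Lambda+Cd\ln(et^2)=(1+o(1))\Lambda .
\]
If $h$ and $h'$ disagree on $v$ entries, then $Y_h-Y_{h'}$ is a sum of at most $v$ independent centered variables, each with range of length at most $2$. By Hoeffding's lemma, \eqref{eq:dudley} applies with $\varrho(h,h')=\sqrt v$. For $\sigma=\sqrt{n\rho_V/t}$, Lemma~\ref{lem:pack} gives $\ln M(u\sigma)\le\Lambda+Cd\ln(et^2/u^2)\le C\Lambda\ln(e/u)$. Hence
\[
\E\Bigl[\sup_{h\in\cH_\tau}Y_h\Bigm|V\Bigr]\le\E\Bigl[\max_{h\in\cN}Y_h\Bigm|V\Bigr]+C\sqrt{n\rho_V\Lambda/t}.
\]
The expectation of the last term is at most $C\sqrt{n\tau\Lambda/t}=o(1)\,n\gamma\tau$.

\medskip\noindent\textbf{Step 3: a union bound on the net.}
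Given $V$, the variable $n\er_S(h)$ is a sum of independent indicators with total mean $n\er_V(h)\le n\rho_V$. So $\ln\E[e^{\theta Y_h}\mid V]\le n\rho_V(e^{-\theta}-1+\theta)$ for $\theta>0$, and therefore
\[
\E\max_{h\in\cN}Y_h\le\E\,\frac{\ln|\cN|+n\rho_V(e^{-\theta}-1+\theta)}{\theta}\le(1+o(1))\,\frac{\Lambda+n\tau(e^{-\theta}-1+\theta)}{\theta}.
\]
For $\theta=-\ln(1-\gamma)$ the last fraction equals $n\gamma\tau$. Combining the three steps gives $\E\gap_\tau(S)\le(1+o(1))\gamma\tau$. \qed

\subsection{All Risk Levels (proof of Theorem~\ref{thm:all}(a))}
We first show that at most $3\el$ of the bands $(2^{-i-1},2^{-i}]$, $i\ge0$, contain the error of some hypothesis. Otherwise $\el+1$ such bands have indices that are congruent modulo $3$. This gives hypotheses $h_1,\dots,h_{\el+1}$ with $0<\er_\cD(h_{j+1})<\er_\cD(h_j)/4$. The error of $h_j$ then exceeds the sum of all later errors. So some example is misclassified by $h_j$ and by no later hypothesis. These $\el+1$ examples contradict the definition of $\el$.

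We now take two union bounds over Theorem~\ref{thm:level}(a). In the first, we apply it at every level $2^{-i}$ with failure probability $\delta/(2(i+1)(i+2))$. The second is used when $\el<\infty$. In that case there are at most $3\el+1$ distinct sets among the $\cH_{2^{-i}}$. For each of them we apply the theorem once, with failure probability $\delta/(6\el+2)$. Among the indices $i$ that give this set, we use one that minimizes the resulting bound up to a factor $2$.

With probability at least $1-\delta$, the bound of Theorem~\ref{thm:level}(a) thus holds at all levels $2^{-i}$ with
\[
L=d_{2^i}+\ln\min\{2(i+1)(i+2),\,6\el+2\}+\ln(1/\delta).
\]
For $\tau\in(2^{-i-1},2^{-i}]$ we have $\cH_\tau\subseteq\cH_{2^{-i}}$ and $L\le C\psi(\tau)$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:three}]
By Lemma~\ref{lem:basic}(ii), $d_{1/\tau}$ is bounded if $\st<\infty$, and is $\Theta(\ln(1/\tau))$ otherwise. A finite class has $\st,\el\le|\cH|$. An infinite class has $\el=\infty$: repeatedly choose a point on which the remaining hypotheses disagree, give it a label that infinitely many of them predict, and discard the others.
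\end{proof}

\section{Lower Bounds}
The definition of $d_r$ provides many labelings, but says nothing about how they overlap. We first extract a regular configuration from them.

\begin{definition}
A \emph{star tree} consists of a hypothesis $f\in\cH$, a point $x_0$, disjoint finite \emph{blocks} $X_1,\dots,X_k\subseteq\cX\setminus\{x_0\}$, integers $\ell_1,\dots,\ell_k\ge2$ and a nonempty set $T\subseteq X_1\times\dots\times X_k$ such that:
\begin{enumerate}
\item[(T1)] for each $i$, every prefix $(z_1,\dots,z_{i-1})$ of a member of $T$ has exactly $\ell_i$ continuations $z_i$ in $T$;
\item[(T2)] for each $z\in T$ there is an $h_z\in\cH$ that, on $\{x_0\}\cup X_1\cup\dots\cup X_k$, differs from $f$ exactly at $z_1,\dots,z_k$.
\end{enumerate}
Its \emph{width} is $\max_i|X_i|$ and its \emph{weight} is $w=\ln|T|=\sum_i\ln\ell_i$.
\end{definition}

By Lemma~\ref{lem:basic}(i), a star tree of width at most $r$ forces $d_r\ge\lfloor w/\ln2\rfloor$. The converse holds with almost no loss.

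\begin{theorem}\label{thm:tree}
Let $r\ge2$ be an integer.
\begin{enumerate}
\item[(a)] For all $\eps\in(0,1)$ and $\ell\ge2$ there is a $K=K(\eps,\ell)$ with the following property. If $d_r\ge Kd$, there is a star tree of width at most $r$ and weight at least $(1-\eps)d_r\ln2$ in which all $\ell_i\ge\ell$.
\item[(b)] If $d_r\ge C$, there is a star tree of width at most $r$ and weight at least $c\,d_r$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (a). Let $m=d_r$. We will choose $p$ small in terms of $\eps$ and $\ell$, and then $K$ large.

\medskip\noindent\textbf{Step 1: make the sets small.}
Take $2^m$ labelings of a set $U$ witnessing $\Pi(rm,m)\ge2^m$. Fix $x_0\in U$, keep $2^{m-1}$ labelings that agree at $x_0$, and let $f\in\cH$ realize one of them. The sets on which these labelings differ from $f$ lie in $U\setminus\{x_0\}$ and have size at most $2m$. For large $K$, Lemma~\ref{lem:thin} applies with $2m$ in place of $m$. Let $b=\lceil4pm\rceil$. We obtain a set $W\not\ni x_0$ with $|W|\le rb$, carrying at least $p^d2^{m-2}$ traces of size at most $b$.

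\medskip\noindent\textbf{Step 2: create the blocks.}
Color the points of $W$ independently and uniformly with $b$ colors. A set of size at most $b$ receives distinct colors with probability at least $b!/b^b\ge e^{-b}$. Fix a coloring for which this happens for at least an $e^{-b}$ fraction of our traces, and keep only those. Cut the color classes into blocks of size at most $r$, using at most $b+|W|/r\le2b$ blocks in total. Each remaining trace meets each block at most once. At least a $4^{-b}$ fraction of them meet exactly the same blocks $X_1,\dots,X_k$, where $k\le b$. These traces form a set $F\subseteq X_1\times\dots\times X_k$ that satisfies (T2), with
\[
|F|\ge p^d\,2^{m-2}(4e)^{-b}.
\]

\medskip\noindent\textbf{Step 3: make the branching uniform.}
Call a vector $(\ell_1,\dots,\ell_k)$ of positive integers \emph{feasible} for $F$ if some nonempty $T\subseteq F$ satisfies (T1) with these numbers. We claim that exactly $|F|$ vectors are feasible. This is trivial for $k=0$. For $k\ge1$ and $x\in X_1$, let $F_x=\{y:(x,y)\in F\}$. For $v=(\ell_2,\dots,\ell_k)$, let $N(v)$ be the number of $x$ such that $v$ is feasible for $F_x$. Then $(\ell_1,v)$ is feasible for $F$ if and only if $\ell_1\le N(v)$. By induction, the number of feasible vectors is $\sum_vN(v)=\sum_x|F_x|=|F|$.

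Choose a feasible vector with the largest product $M$, together with a corresponding $T$. Let $\alpha=1+\eps/2$ and $\zeta(\alpha)=\sum_{j\ge1}j^{-\alpha}$. By the claim,
\[
|F|\le\sum_{\ell_1,\dots,\ell_k\ge1}\Bigl(\frac{M}{\ell_1\cdots\ell_k}\Bigr)^{\alpha}\le M^\alpha\zeta(\alpha)^b .
\]

\medskip\noindent\textbf{Step 4: remove the thin levels.}
At each level with $\ell_i<\ell$, keep only one continuation of every prefix. Coordinate $i$ is then a function of the earlier coordinates, so deleting it, together with its block, preserves (T1) and (T2). The resulting weight is
\[
w\ge\ln M-b\ln\ell\ge\frac{(m-2)\ln2-d\ln(1/p)-b\ln(4e\zeta(\alpha))}{1+\eps/2}-b\ln\ell .
\]
Here $b\le4pm+1$ and $1\le d\le m/K$. Choosing $p$ small and then $K$ large gives $w\ge(1-\eps)m\ln2$.

\medskip
For (b), let $K=K(1/2,2)$. If $d_r\ge Kd$, use (a). Otherwise $d>d_r/K\ge3$, provided $C\ge3K$. A shattered set of size $d$ then supplies $x_0$ and $\lfloor(d-1)/2\rfloor\ge d/4$ blocks of size two, and we let $T$ be the full product.
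\end{proof}

\paragraph{The tree distribution.}
Let $\tau\le1/4$ and $r=\lfloor1/(2\tau)\rfloor$, so that $2\le r\le1/\tau\le4r$. Given a star tree of width at most $r$, let $\cD_0$ put mass
\[
p_i=\frac{\tau\ln\ell_i}{w}
\]
on each point of $X_i$. This uses total mass at most $r\tau\le1/2$, and we put the rest on $x_0$. All points are labeled by $f$. Every $h_z$ has error exactly $\tau$ under $\cD_0$.

We also use a standard consequence of the data processing inequality. For probability measures $P,Q$ and an event $E$,
\begin{equation}\label{eq:kl}
Q(E)\ln\frac1{P(E)}\le\KL(Q\|P)+\ln2 .
\end{equation}

\subsection{One Risk Level (proof of Theorem~\ref{thm:level}(b) and (c))}
We may assume $\tau\le1/4$, since the result at $1/4$ implies the result for larger $\tau$. Let $u=\ln(1/\delta)$, which we may assume exceeds any given universal constant. Fix an estimator $\widehat{\er}$. For (b), this estimator is the training error.

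\medskip\noindent\emph{Case 1: $d_{1/\tau}\ge u$.}
By Lemma~\ref{lem:sauer} and Theorem~\ref{thm:tree}(b), there is a star tree of width at most $r=\lfloor1/(2\tau)\rfloor$ and weight $w\ge cL$. In particular, we may assume $w\ge10^5$. Let $\gamma=\min\{1,\sqrt{w/(100n\tau)}\}$. For $z\in T$, obtain $\cD_z$ from $\cD_0$ by moving a $\gamma$ fraction of the mass of each $z_i$ to $x_0$. Then
\[
\er_{\cD_z}(h_{z'})=\tau-\gamma\tau\,\frac{a(z,z')}{w},\qquad\text{where }a(z,z')=\sum_{i:\,z_i=z_i'}\ln\ell_i .
\]
Bounding $\KL$ by the $\chi^2$-divergence gives $\KL(\cD_z\|\cD_0)\le\gamma^2\tau+2\gamma^2\tau^2\le2\gamma^2\tau$.

Let $\hat z\in T$ minimize $\widehat{\er}(S,h_{\hat z})$, with ties broken in a fixed order. Let $z$ be uniform on $T$. We compare two laws of $(z,S)$: under $Q$ we draw $S\sim\cD_z^n$, and under $P$ we draw $S\sim\cD_0^n$. Then $\KL(Q\|P)\le2n\gamma^2\tau\le w/50$. Under $P$, the path $z$ is independent of $\hat z$, and by (T1) each $z_i$ is uniform among $\ell_i$ points given the earlier coordinates. Hence
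\[
\E_P\,e^{a(z,\hat z)}\le\prod_i(2-1/\ell_i)\le\prod_i\ell_i^{2/3}=e^{2w/3}.
\]
So the event $E=\{a(z,\hat z)\ge5w/6\}$ has $P(E)\le e^{-w/6}$, and \eqref{eq:kl} gives $Q(E)\le1/2$.

It follows that for some $z$, with probability at least $1/2$ under $\cD_z$, the error of $h_{\hat z}$ exceeds that of $h_z$ by more than $\gamma\tau/6$. The estimate for $h_{\hat z}$ is no larger than the estimate for $h_z$. So on this event, either the error of $h_z$ is overestimated by at least $\gamma\tau/12$, or the error of $h_{\hat z}$ is underestimated by at least $\gamma\tau/12$. This proves (c).

For the training error, the first alternative has probability $0$ if $\gamma=1$. If $\gamma<1$, Chebyshev's inequality bounds its probability by $144/(\gamma^2\tau n)=14400/w\le1/4$. So the second alternative has probability at least $1/4$, which proves (b).

\medskip\noindent\emph{Case 2: $d_{1/\tau}<u$.}
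Since $|\cH|\ge3$, there are $f,h\in\cH$ that agree at a point $x_0$ and disagree at a point $x_1$. Let $\gamma=\min\{1,\sqrt{u/(8n\tau)}\}$. Let $P$ and $Q$ be the laws of a sample from $\{x_0,x_1\}$, labeled by $f$, when $x_1$ has mass $\tau$ and $(1-\gamma)\tau$ respectively. As above, $\KL(Q\|P)\le2n\gamma^2\tau\le u/4$. Let $E=\{\widehat{\er}(S,h)\le(1-\gamma/2)\tau\}$.

If $Q(E)\ge1/2$, then \eqref{eq:kl} gives $P(E)\ge e^{-u/2}/4>\delta$. So under $P$, the error of $h$ is underestimated by at least $\gamma\tau/2$ with probability greater than $\delta$. If $Q(E)<1/2$, then under $Q$ it is overestimated by at least $\gamma\tau/2$ with probability greater than $1/2$. This proves (c). For the training error and $u\ge64$, the second alternative is impossible. Indeed, $Q(E^c)=0$ if $\gamma=1$, and otherwise $Q(E^c)\le4/(\gamma^2\tau n)=32/u$. This proves (b). \qed

\medskip
The calculation in Case 2 also shows that, for all $u\ge64$, $p\le1/4$ and $n\ge u/p$,
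\begin{equation}\label{eq:anti}
\Pr\bigl(\mathrm{Bin}(n,p)\le np-\sqrt{npu}/6\bigr)\ge e^{-u}.
\end{equation}

\subsection{The Leading Constant (lower bound in Theorem~\ref{thm:sharp})}
Fix $\eps\in(0,1/4)$, and let $\ell$ be large in terms of $\eps$. Suppose that $d_{1/\tau}/d$ is large in terms of $\eps$ and $\ell$. Then $\tau\le1/4$ by Lemma~\ref{lem:basic}(ii). By Lemma~\ref{lem:sauer} and Theorem~\ref{thm:tree}(a), there is a star tree of width at most $\lfloor1/(2\tau)\rfloor$ with $w\ge(1-\eps)\Lambda$ and all $\ell_i\ge\ell$. We use its distribution $\cD_0$.

If $n<\ell$, every prefix has a continuation that does not occur in $S$. Then $\gap_\tau(S)=\tau$ and we are done. So assume $n\ge\ell$, and define $\gamma$ by $\gamma\tau=\Delta(n,\tau,(1-\eps)w)$. The function $\Delta(n,\tau,\cdot)$ is concave and nondecreasing and vanishes at $0$, so
\[
\gamma\tau\ge(1-\eps)^2\Delta(n,\tau,\Lambda).
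\]

\medskip\noindent\textbf{Step 1: light points.}
First let the sample size be a Poisson variable $\nu$ with mean $n$. The numbers of copies of the points are then independent Poisson variables, with mean $\lambda_i=np_i$ in block $X_i$. By the choice of $p_i$,
\[
\lambda_i\varphi(\gamma)\le(1-\eps)\ln\ell_i,\qquad\text{with equality if }\gamma<1 .
\]
Call a point of $X_i$ \emph{light} if it has at most $(1-(1-\eps)\gamma)\lambda_i$ copies. Let $P$ and $Q$ be the Poisson laws with means $\lambda_i$ and $(1-\gamma)\lambda_i$, so that $\KL(Q\|P)=\lambda_i\varphi(\gamma)$. If $\gamma=1$, a count drawn from $Q$ is always light. If $\gamma<1$, Chebyshev's inequality shows that it fails to be light with probability at most
\[
\frac1{\eps^2\gamma^2\lambda_i}\le\frac1{\eps^2(1-\eps)\ln\ell_i}.
\]
For large $\ell$, \eqref{eq:kl} therefore shows that each point of $X_i$ is light with probability at least $\ell_i^{-1+\eps/2}$. Hence, again for large $\ell$, any fixed $\ell_i-1$ points of $X_i$ include a light one with probability at least $1-\eps$.

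\medskip\noindent\textbf{Step 2: walk down the tree.}
Given $z_1,\dots,z_{i-1}$, list their $\ell_i$ continuations in a fixed order. Let $z_i$ be the first light point among the first $\ell_i-1$ of them, or the last continuation if there is none. The prefix depends only on earlier blocks, and the count of the last continuation is never inspected. So the expected number of copies of $z_i$ is at most $(1-(1-\eps)^2\gamma)\lambda_i$.

Let $g(j)$ be the expectation, over a sample of size $j$, of the smallest number of mistakes made by any $h_z$. Since $\sum_i\lambda_i=n\tau$, we have shown that
\[
\E g(\nu)\le\bigl(1-(1-\eps)^2\gamma\bigr)n\tau .
\]

\medskip\noindent\textbf{Step 3: fix the sample size.}
A fresh example is misclassified by the current minimizer with probability $\tau$, so $0\le g(j+1)-g(j)\le\tau$. Thus $g(n)\le\E g(\nu)+\tau\E|\nu-n|\le\E g(\nu)+\tau\sqrt n$, and
\[
\E\gap_\tau(S)\ge\tau-g(n)/n\ge(1-\eps)^2\gamma\tau-\tau/\sqrt n .
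\]
If $\gamma=1$, then $\gamma^2n\ge\ell$. If $\gamma<1$, then $\gamma^2n\ge n\tau\varphi(\gamma)\ge(1-\eps)\ln\ell$. In both cases $1/\sqrt n\le\eps\gamma$ for large $\ell$. We conclude that $\E\gap_\tau(S)\ge(1-5\eps)\Delta(n,\tau,\Lambda)$, and it remains to rescale $\eps$. \qed

\subsection{All Risk Levels (proof of Theorem~\ref{thm:all}(b))}
We adapt the geometric scales of \cite{KL} to an eluder sequence. Let $v=\min\{\el,\ln(e/\tau)\}$. If $\ln v\le d_{1/\tau}+\ln(1/\delta)$, the claim follows from Theorem~\ref{thm:level}(b). Otherwise $\ln v\ge\psi(\tau)/2$, and $v\ge1/\delta$ is large. Put $B=3600$, $J=\lfloor v/10\rfloor$ and $u=\ln J$. Since $\ln B<9$, we have
\[
J+2\le\el,\qquad B^{J+1}\le1/\tau,\qquad \max\{64,\psi(\tau)/4\}\le u\le\psi(\tau).
\]
Take examples numbered $0,\dots,J+1$ and hypotheses $h_0,\dots,h_{J+1}$ as in the definition of $\el$. The examples are necessarily distinct. Give example $j$ mass $p_j=B^{-j}$ for $1\le j\le J$, and put the remaining mass on example $0$. This distribution is realized by $h_{J+1}$, and $np_j\ge Bn\tau\ge Bu$ for $1\le j\le J$.

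Call $j\in\{1,\dots,J\}$ \emph{rare} if example $j$ occurs at most $np_j-\sqrt{np_ju}/6$ times in $S$. By \eqref{eq:anti}, each $j$ is rare with probability at least $1/J$. Multinomial counts are negatively associated \cite{JP}, so the probability that no $j$ is rare is at most $(1-1/J)^J\le1/e$.

Besides example $j$, the hypothesis $h_j$ misclassifies only later examples, and these have total mass at most $2p_j/B$. By Bernstein's inequality, except with probability $e^{-2u}=J^{-2}$, the number of its mistakes on later examples exceeds its mean by at most
\[
\sqrt{8np_ju/B}+2u\le(\sqrt8+2)\sqrt{np_ju/B}\le\sqrt{np_ju}/12 .
\]
So with probability at least $1-1/e-1/J>1/2$, some $j$ satisfies $\er_\cD(h_j)-\er_S(h_j)\ge\sqrt{p_ju/n}/12$. Since $\max\{\tau,\er_\cD(h_j)\}\le2p_j$, the claim follows. \qed

\section{Halfspaces on Discrete Domains}
In this section we prove Theorem~\ref{thm:half}. Both domains contain $0,e_1,\dots,e_q$, so $d=q+1$ and
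\[
q+1\le d_r\le Cq\ln(er).
\]
In particular, for the lower bounds we may assume that $\min\{r,R\}$, respectively $\min\{r,q\}$, exceeds a large constant.

\subsection{Upper Bound}
Let $U$ be a finite set of integer points with $\ell_1$-norm at most $R$, and let $f$ be a labeling of $U$. To each labeling $g$ of $U$ associate the vector
\[
\sigma(g)=\sum_{x\in U}\frac{g(x)-f(x)}2\,(x,1)\in\Z^{d}.
\]
If $g$ is realized by a halfspace, then after perturbing the bias there is a $v\in\R^{d}$ with $g(x)\langle v,(x,1)\rangle>0$ for all $x\in U$. For any other labeling $g'$,
\[
\langle v,\sigma(g)-\sigma(g')\rangle=\sum_{x:\,g(x)\ne g'(x)}g(x)\langle v,(x,1)\rangle>0 .
\]
So $\sigma$ is injective on halfspace labelings, as in \cite{Chow}. If $g$ differs from $f$ in at most $m$ points, then $\|\sigma(g)\|_1\le m(R+1)$, however large $U$ is. Counting such integer vectors gives, for every $N$ and every integer $m$,
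\[
\Pi(N,m)\le2^d\binom{m(R+1)+d}{d}\le\bigl(2e(R+1)(1+m/d)\bigr)^d .
\]
Thus $y=d_r/d$ satisfies $y\le\log_2(2e(R+1))+\log_2(1+y)$. It follows that $y\le C\ln(2R)$, and that $y\le(1+o(1))\log_2R$ as $R\to\infty$. The cube is contained in the domain with $R=q$. This proves all the upper bounds.

\subsection{Lower Bounds}
In each of the three constructions, the center is the all-positive labeling.

\paragraph{Integer points.}
We use the blocks of \cite{KL}, with parabolas in place of circles. Let $k=\lfloor q/2\rfloor$ and $\ell=\lfloor\min\{r,\sqrt{R/2}\}\rfloor\ge2$. For $1\le i\le k$ and $1\le t\le\ell$, let $x_{i,t}=te_{2i-1}+t^2e_{2i}$. Its $\ell_1$-norm is at most $R$. For every $z\in\{1,\dots,\ell\}^k$, there is an affine function with constant term $1$ whose value at $x_{i,t}$ is
\[
\frac{(t-z_i)^2-1/2}{z_i^2-1/2}.
\]
This value is negative exactly when $t=z_i$. So $\Pi(rk,k)\ge\ell^k$, and Lemma~\ref{lem:basic}(i) proves (a).

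\paragraph{The cube.}
We simulate the parabolas with Boolean vectors. Let $s$ be the largest integer with $3\cdot2^s\le q$. Identify $\R^{2^s}$ with the functions on $\{-1,1\}^s$, and let $\chi_A(y)=\prod_{j\in A}y_j$. There will be one block for each $A\subseteq\{1,\dots,s\}$ with $|A|\ge s/2$, so the number of blocks is $k\ge2^{s-1}\ge q/12$.

For such an $A$ and $1\le j\le2^{|A|-1}$, choose $j$ patterns in $\{-1,1\}^A$ on which $\chi_A=1$. Let $g_{A,j}(y)\in\{0,1\}$ indicate that the restriction of $y$ to $A$ is one of these patterns. Then
\[
\langle g_{A,j},\chi_A\rangle=j\,2^{s-|A|},\qquad\langle g_{A,j},\chi_B\rangle=0\quad\text{if }B\not\subseteq A .
\]
Let $\ell=\lfloor\min\{r,2^{s/4-1}\}\rfloor\ge2$, so that $\ell^2\le2^{|A|-1}$. For $1\le t\le\ell$, let $x_{A,t}=(g_{A,1},g_{A,t},g_{A,t^2})$, padded with zeros to a point of $\{0,1\}^q$. Given a choice of $z_A\in\{1,\dots,\ell\}$ for every block, put
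\[
v=\sum_{|A|\ge s/2}M^{|A|}\,2^{|A|-s}\bigl((z_A^2-\tfrac12)\chi_A,\ -2z_A\chi_A,\ \chi_A\bigr).
\]
Only subsets of $A$ contribute to $\langle v,x_{A,t}\rangle$. Hence, as $M\to\infty$,
\[
\langle v,x_{A,t}\rangle=M^{|A|}\bigl((t-z_A)^2-\tfrac12\bigr)+O\bigl(M^{|A|-1}\bigr).
\]
For large $M$, this is negative when $t=z_A$ and positive otherwise. So $\Pi(rk,k)\ge\ell^k$, and Lemma~\ref{lem:basic}(i) gives $d_r\ge cq\ln(2\min\{r,q\})$.

\paragraph{The leading constant on the cube.}
Here we use the inequalities that define the permutohedron. Let $k=q-\lceil2\log_2q\rceil$. For each nonempty $A\subseteq\{1,\dots,k\}$, let $x_A\in\{0,1\}^q$ consist of the indicator vector of $A$ followed by the binary digits of $\binom{|A|+1}2$. For every permutation $\pi$ of $\{1,\dots,k\}$, the quantity
\[
\sum_{j\in A}\pi(j)-\binom{|A|+1}{2}-\frac12
\]
is an affine function of $x_A$. It is negative exactly when $\pi(A)=\{1,\dots,|A|\}$. This happens for $k$ sets $A$, and these sets determine $\pi$. So $\Pi(2^q,k)\ge k!$. For $r\ge2^q$ and large $q$, Lemma~\ref{lem:basic}(i) gives $d_r\ge\lfloor\log_2k!\rfloor=(1-o(1))\,q\log_2q$. This completes the proof of Theorem~\ref{thm:half}. \qed

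\end{document}
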